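# Representative scenarios for the robust spanning tree problem with interval data

Claude

*Autonomous unpublished manuscript*

**Abstract**

When edge costs are intervals, the robust deviation of a spanning tree is a maximum over infinitely many scenarios. We ask how well a list of $K$ scenarios, chosen once for the instance, can reproduce the robust deviations of all spanning trees. On a connected simple graph with $n$ nodes, two scenarios reproduce them within a factor of 2, and $4^{n-1}$ scenarios reproduce them exactly. Our main result concerns the range in between. For all sufficiently large $n$ and $n^5\le K\le 4^{n-1}$, the best factor that can be guaranteed is $2-\Theta(\sqrt{(\ln K)/n})$. The upper bound is an existence result and holds for arbitrary intervals. Its proof constructs a large family of edge exchanges that can be made independently of one another.

*Keywords:* Spanning tree; Interval data; Minmax regret; Scenario reduction

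## 1. Introduction

This paper studies how many scenarios it takes to stand in for interval data in the robust spanning tree problem. Kouvelis and Yu [11] studied the problem for an explicit list of scenarios. Yaman, Karaşan and Pınar [15] gave each edge an interval instead, partly because scenarios are hard to specify. They also investigated *unionwise permanent sets*, which are sets of trees that contain an optimal tree for every scenario.

We exchange the roles of trees and scenarios in that definition, and look for a set of scenarios that contains a nearly worst one for every tree. Such a set is a fixed collection of stress tests that is valid for any network design, including designs chosen under constraints that are unknown when the tests are drawn up.

Let $\alpha(n,K)$ be the best factor within which $K$ scenarios can always reproduce all robust deviations on $n$ nodes. Short arguments give $\alpha(n,2)\le 2$ and $\alpha(n,4^{n-1})=1$. Our main result is that

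$$\alpha(n,K)=2-\Theta\left(\sqrt{\frac{\ln K}{n}}\right)\qquad\text{for large } n \text{ and } n^5\le K\le 4^{n-1}.$$

In the worst case, therefore, a list of subexponential length is asymptotically no better than a well chosen pair, and the order of its small advantage is determined. The main work lies in the upper bound. To our knowledge this question has not been considered before.

The interval problem is NP-hard [3,4]. Kasperski and Zieliński showed that the midpoint scenario yields a 2-approximation [9], and that the problem is hard to approximate within 1.0025 [10]. The work closest to ours is that of Chassein and Goerigk [5]. They use two opposite extreme scenarios to obtain a lower bound that is within a factor of 2 of the optimal value. Our Theorem 2.1 is a tree-by-tree form of their idea, and we claim little novelty for it. Mastin, Jaillet and Chin [12] and Gilbert and Spanjaard [7] study mixed strategies in the underlying game, and we borrow from [12] the averaged costs that describe a best reply to a random tree. Montemanni [13] generates the constraints of the problem one at a time by Benders decomposition. These papers concern the optimal value, and they do not determine how many scenarios a factor below 2 requires.

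Two other lines of work are related. Goerigk and Khosravi [8] shorten a given finite list of scenarios, with guarantees for the worst case cost rather than the deviation. In geometry, small subsets of a point set answer farthest neighbor queries within a factor close to $\sqrt2$ [1], which corresponds to the factor 2 for Hamming distances. We explain at the end of Section 3 why a general argument of that kind is unlikely to give our bound: it would improve the classical upper bound for balanced binary codes.

Our notation is as follows. The graph $G=(V,E)$ is connected and simple, has $n\ge3$ nodes, and has the set of spanning trees $\Gamma$. A scenario $s$ assigns a cost $c^s_e\in[\underline c_e,\bar c_e]$ to each edge. Degenerate intervals are allowed. For a function $f$ on $E$ and $X\subseteq E$ we write $f(X)=\sum_{e\in X}f_e$. The *deviation* of $T\in\Gamma$ in scenario $s$ and its *robust deviation* are

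$$r(T,s)=c^s(T)-\min_{Y\in\Gamma}c^s(Y),\qquad d_T=\max_s r(T,s).$$

The scenario $s_T$ puts the edges of $T$ at their upper bounds and all other edges at their lower bounds, and $\hat s_T$ does the opposite. We set $\mu_e=(\bar c_e+\underline c_e)/2$ and $w_e=(\bar c_e-\underline c_e)/2$.

Auxiliary graphs may be disconnected and may have loops and parallel edges. A *base* of such a graph is a maximal forest, and a *bond* is a minimal nonempty edge cut. The *rank* of an edge set is the size of a largest forest in it, and its *nullity* is its size minus its rank.

Section 2 defines representative sets, treats the factors 2 and 1, and proves the lower bound. Section 3 proves the matching upper bound. Section 4 concludes.

## 2. Representative sets

In this section we define the sets of scenarios to be studied and establish the bounds that have short proofs.

**Definition 2.1.** A finite nonempty set $S'$ of scenarios is *$\alpha$-representative* if $d_T\le\alpha\max_{s\in S'}r(T,s)$ for every $T\in\Gamma$. We denote by $\alpha(n,K)$ the infimum of those $\alpha\ge1$ for which every instance with $n$ nodes has an $\alpha$-representative set of at most $K$ scenarios.

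If $S'$ is $\alpha$-representative, then an optimal tree for the scenario problem on $S'$ is an $\alpha$-approximate solution of the interval problem. This remains true if the designer is confined to any subset of $\Gamma$.

### 2.1. Comparing two trees

For $T,Y\in\Gamma$ let

$$\ell(T,Y)=\bar c(T\setminus Y)-\underline c(Y\setminus T)=\mu(T)-\mu(Y)+w(T\triangle Y).$$

The first lemma collects standard facts about this quantity; see [7,9,15].

**Lemma 2.1.** *Let $T,Y,Z\in\Gamma$.*

(a) *$d_T=\max_{Y'\in\Gamma}\ell(T,Y')$, and every minimum spanning tree for $s_T$ attains the maximum.*

(b) *$r(T,\hat s_Y)\ge\ell(T,Y)$.*

(c) *$\ell(T,Y)+\ell(Y,Z)=\ell(T,Z)+2w\big((T\triangle Y)\setminus(T\triangle Z)\big)$. In particular, $\ell$ satisfies the triangle inequality, and $d_T\le\ell(T,Y)+d_Y$.*

**Proof.** The maximum of $c^s(T)-c^s(Y)$ over all scenarios is $\ell(T,Y)$, and it is attained both at $s_T$ and at $\hat s_Y$. This gives (a) and (b). In (c) the terms involving $\mu$ agree, and the terms involving $w$ agree edge by edge. □

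A tree attaining the maximum in (a) is a *worst case alternative* for $T$. By (b), a set $\mathcal Y\subseteq\Gamma$ with $d_T\le\alpha\max_{Y\in\mathcal Y}\ell(T,Y)$ for all $T$ yields the $\alpha$-representative set $\{\hat s_Y:Y\in\mathcal Y\}$.

Replacing $Y$ by a minimum spanning tree for $\hat s_Y$ does not decrease any $\ell(T,Y)$. Hence the members of $\mathcal Y$ may always be taken to be *weak* trees in the sense of [15], that is, trees that are optimal in some scenario.

### 2.2. The factors two and one

We first show that a single pair of scenarios achieves the factor 2.

**Theorem 2.1.** *Let $Y_1,Y_2\in\Gamma$ minimize $\Psi(Y_1,Y_2)=\underline c(Y_1\cup Y_2)+\bar c(Y_1\cap Y_2)$. Then $d_T\le\ell(T,Y_1)+\ell(T,Y_2)$ for every $T\in\Gamma$. The set $\{\hat s_{Y_1},\hat s_{Y_2}\}$ is therefore 2-representative, and it can be found in polynomial time.*

**Proof.** We have $\Psi(Y_1,Y_2)=\mu(Y_1)+\mu(Y_2)-w(Y_1\triangle Y_2)$ and $w(T\triangle Y_1)+w(T\triangle Y_2)\ge w(Y_1\triangle Y_2)$. Thus, for every $Z\in\Gamma$,

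$$\ell(T,Y_1)+\ell(T,Y_2)\ge2\mu(T)-\Psi(Y_1,Y_2)\ge2\mu(T)-\Psi(T,Z)=\ell(T,Z).$$

To minimize $\Psi$, replace each edge $e$ by two parallel copies with costs $\underline c_e$ and $\bar c_e$. Then find two edge-disjoint spanning trees of minimum total cost, which takes polynomial time [14]. □

In a complete graph with identical non-degenerate intervals, a unionwise permanent set must contain all $n^{n-2}$ trees. The corresponding set of scenarios can be much smaller.

**Theorem 2.2.** *There is a set of at most $4^{n-1}$ trees that contains a worst case alternative for every $T\in\Gamma$. Hence $\alpha(n,4^{n-1})=1$.*

**Proof.** List all lower and upper bounds in a fixed non-decreasing order, with the lower bound of each edge before its upper bound. For an unknown tree $T$, we simulate Kruskal's algorithm in scenario $s_T$ by scanning this list.

An entry whose edge would close a cycle is skipped. At any other lower bound $\underline c_e$ we ask whether $e\in T$, and we add $e$ if the answer is no. At any other upper bound $\bar c_e$, the edge was asked about earlier and was not added. It therefore lies in $T$, and we add it without a question.

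At most $n-1$ answers are yes and at most $n-1$ are no. The simulation is thus a binary decision tree of depth at most $2n-2$, and it has at most $4^{n-1}$ outputs. By Lemma 2.1(a), its output for $T$ is a worst case alternative for $T$. □

### 2.3. A lower bound

The next result is the sphere covering bound of coding theory, applied to a graph made of triangles.

**Theorem 2.3.** *Let $q=\lfloor(n-1)/2\rfloor$. There is an instance with $n$ nodes and $\min_T d_T=q$ that has the following property. For every $\varepsilon>0$ and every set $S'$ of fewer than $e^{2\varepsilon^2q}$ scenarios, some tree $T$ satisfies $r(T,s)<(\frac12+\varepsilon)q$ for all $s\in S'$. Consequently, $\alpha(n,K)\ge2-6\sqrt{(\ln K)/n}$ for all $K\ge2$.*

**Proof.** Take $q$ triangles sharing one node, and add a pendant edge with interval $[0,1]$ if $n$ is even. In each triangle give one edge the interval $[0,1]$ and the other two the interval $[2,3]$. A spanning tree omits one edge from each triangle. The triangle contributes 3 to the robust deviation if the cheap edge is omitted, and 1 otherwise. So $\min_Td_T=q$.

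Let $T$ omit one of the two expensive edges of each triangle, independently and uniformly at random. Fix a scenario $s$ and a minimum spanning tree $Y$ for it. Each triangle contributes at most 1 to $r(T,s)$. It contributes 0 if $T$ and $Y$ omit the same edge, which happens with probability $\frac12$. By Hoeffding's inequality,

$$\Pr\big(r(T,s)\ge(\tfrac12+\varepsilon)q\big)\le e^{-2\varepsilon^2q}.$$

A union bound over $S'$ proves the first assertion.

It follows that $\alpha(n,K)\ge2/(1+2\varepsilon)\ge2-4\varepsilon$ whenever $\varepsilon>\sqrt{(\ln K)/(2q)}$. Since $q\ge n/4$, the last assertion follows. □

## 3. Factors below two

We now show that, for every graph and all intervals, the exponent $\varepsilon^2n$ in Theorem 2.3 is sufficient up to a constant factor.

**Definition 3.1.** Given $\varepsilon>0$, a spanning tree $Y$ *covers* $T$ if $\ell(T,Y)\ge(\frac12+\varepsilon)d_T$.

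We shall cover $\Gamma$ greedily, so we need one tree that covers a sizeable fraction of a given family. There are three steps. First, we show that if a family is hard to cover, then its members and their worst case alternatives are, on average, nearly optimal for one common cost vector. Second, we use the graph to find many independent exchanges among the nearly optimal trees. Third, we make these exchanges at random. No attempt is made to optimize the constants.

### 3.1. Families that are hard to cover

Until the end of the proof of Proposition 3.2, we fix $0<\varepsilon\le10^{-3}$ and a nonempty family $\mathcal T\subseteq\Gamma$ whose members have robust deviations in $[1,4]$. Let $T$ be a uniformly random member of $\mathcal T$. Fix a worst case alternative for each member, and let $Z$ be the one for $T$. We work under the following assumption, since otherwise there is nothing to prove.

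**Assumption 3.1.** *Every spanning tree covers less than a fraction $\varepsilon/4$ of $\mathcal T$.*

For each edge define

$$x_e=\Pr(e\in T),\qquad p_e=\Pr(e\notin T\triangle Z),\qquad \tilde c_e=\underline c_e+2w_ex_e,$$

$$a_e=w_e(\mathbf 1_{e\in T}-x_e),\qquad b_e=\mathbb E|a_e|=2w_ex_e(1-x_e).$$

Of these quantities only $a_e$ is random. It has mean zero, and it always satisfies

$$|a_e|\ge w_e\min\{x_e,1-x_e\}\ge b_e/2. \tag{1}$$

The cost of $e$ in scenario $s_T$ is $\tilde c_e+2a_e$, so

$$\ell(T,Y)=\bar c(T)-\tilde c(Y)-2a(Y). \tag{2}$$

Put $\bar d=\mathbb E\,d_T$, and define a deterministic function $g$ on $\Gamma$ by

$$g(Y)=\bar d/2+5\varepsilon-\mathbb E\,\ell(T,Y).$$

By (2), $g(Y)$ differs from $\tilde c(Y)$ by a constant. The next lemma says that $T$ and $Z$ nearly minimize $g$, and that they disagree on nearly all edges that matter.

**Lemma 3.1.** *We have $g(Y)\ge0$ for all $Y\in\Gamma$, and*

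$$\mathbb E\,g(T)+\mathbb E\,g(Z)+\sum_{e\in E}b_ep_e\le10\varepsilon.$$

**Proof.** For fixed $Y$, the variable $\ell(T,Y)-(\frac12+\varepsilon)d_T$ is at most 4, and it is negative unless $Y$ covers $T$. Its mean is therefore at most $\varepsilon$. Since $\bar d\le4$, we obtain $g(Y)\ge0$.

Let $T'$ be an independent copy of $T$. Lemma 2.1(c) gives

$$\ell(T,T')+\ell(T',Z)=d_T+2w\big((T\triangle T')\setminus(T\triangle Z)\big).$$

The left side has mean $\bar d+10\varepsilon-\mathbb E\,g(T)-\mathbb E\,g(Z)$. By (1), $w_e\Pr(e\in T\triangle T'\mid T)=|a_e|\ge b_e/2$. So the right side has mean at least $\bar d+\sum_eb_ep_e$. □

The numbers $b_e$ may have very different magnitudes, and we next select one magnitude to work with. Set

$$L=2\cdot10^{12},\qquad j=\lceil L^2\varepsilon^2n\rceil.$$

**Lemma 3.2.** *At least one of the following holds.*

(i) *Some spanning tree covers a fraction at least $2^{-j-1}$ of $\mathcal T$.*

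(ii) *There are $W>0$ and a set $A$ of $k\ge1$ edges with $b_e\ge2W$ for all $e\in A$, such that the set $B=\{e:b_e\ge W\}$ has at most $4k$ edges, and*

$$kW^2\ge\frac1{400^2n},\qquad kW\ge\frac{L\varepsilon}{400}. \tag{3}$$

**Proof.** Number the edges so that $b_1\ge b_2\ge\cdots$.

Suppose first that $ib_i^2\ge1/(200^2n)$ for some $i>j$. Let $k$ maximize $ib_i^2$ over $i>j$, let $A$ consist of the first $k$ edges, and put $W=b_k/2$. The number $k'=|B|$ satisfies $k'\ge k>j$, and hence

$$k'W^2\le k'b_{k'}^2\le kb_k^2=4kW^2.$$

So $|B|\le4k$. The first inequality in (3) holds by the choice of $k$. The second follows from the first, because $k\ge L^2\varepsilon^2n$. This gives (ii).

Suppose now that $b_i<1/(200\sqrt{ni})$ for all $i>j$. Since $\sum_e(1-p_e)=\mathbb E|T\triangle Z|\le2n$, at most $4n$ edges have $p_e\le\frac12$. By Lemma 3.1, the values $b_e$ of the other edges sum to at most $20\varepsilon$. Hence $\sum_{i>4n}b_i\le20\varepsilon$. If $J$ is the set of edges numbered at most $j$, then

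$$b(E\setminus J)\le\sum_{i=1}^{4n}\frac1{200\sqrt{ni}}+20\varepsilon\le0.04.$$

By Markov's inequality, at least half of the members of $\mathcal T$ satisfy $\sum_{e\notin J}|a_e|\le0.08$. Among these, choose a largest subfamily $\mathcal T'$ whose members have the same intersection with $J$. It is a fraction at least $2^{-j-1}$ of $\mathcal T$.

For $T_1,T_2\in\mathcal T'$ we have $w(T_1\triangle T_2)=\sum_e|a_e(T_1)-a_e(T_2)|\le0.16$. Therefore $\ell(T_1,T_2)+\ell(T_2,T_1)\le0.32$. Fix $T_1\in\mathcal T'$ and a worst case alternative $Z_1$ for it. For every $T_2\in\mathcal T'$, Lemma 2.1(c) gives

$$d_{T_2}\le\ell(T_2,T_1)+\ell(T_1,Z_1)\le0.32+\ell(T_2,Z_1).$$

As $d_{T_2}\ge1$, we get $\ell(T_2,Z_1)\ge0.68\,d_{T_2}$. So $Z_1$ covers every member of $\mathcal T'$, which gives (i). □

### 3.2. Cubes of spanning trees

Throughout this subsection we assume that (ii) of Lemma 3.2 holds, and we fix $k,W,A,B$ accordingly.

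**Definition 3.2.** A *cube* of dimension $q$ consists of an edge set $F$ and $q$ disjoint pairs $\{e_i,f_i\}$ of edges outside $F$, such that adding one edge of each pair to $F$ always gives a spanning tree. These $2^q$ trees are its *members*.

**Definition 3.3.** Two edges $e,f$ are *separated* if $\mathbb E|a_e-a_f|\ge W/64$.

We seek a cube of dimension proportional to $k$ whose pairs are separated and whose members have small $g$. To meet the last requirement, we pass to an auxiliary graph in which every base has small $g$. The deletion step in its construction is familiar from dynamic spanning tree algorithms [6].

**Lemma 3.3.** *There is a graph $H$, with rank function $\rho$ and with edge set $E_0$ satisfying $B\subseteq E_0\subseteq E$, that has the following properties.*

(a) *The nullity of $E_0$ is at most $4k$. Every base $Y$ of $H$ is a spanning tree of $G$ with $g(Y)\le4010\varepsilon$.*

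(b) *The function $\kappa(X)=\rho(E_0)-\rho(E_0\setminus X)$ satisfies $\mathbb E[\kappa(B\cap T)+\kappa(B\setminus T)]\le k/50$.*

(c) *$\rho(A)\ge0.49k$.*

**Proof.** Let $\rho_G$ be the rank function of $G$, let $E(t)=\{e:\tilde c_e\le t\}$, and let $Y^*$ be a minimum spanning tree for $\tilde c$. Then $|Y^*\cap E(t)|=\rho_G(E(t))$ for all $t$. Hence, for every $Y\in\Gamma$,

$$\int_{-\infty}^{\infty}\big(\rho_G(E(t))-|Y\cap E(t)|\big)\,dt=\tilde c(Y)-\tilde c(Y^*)=g(Y)-g(Y^*)\le g(Y).$$

Put $h=1000\varepsilon/k$. For a shift $\tau\in[0,h)$ and $i\in\mathbb Z$, let $P_i=E(\tau+ih)$, and define

$$\delta(Y)=\sum_i\big(\rho_G(P_i)-|Y\cap P_i|\big).$$

The average of $\delta(Y)$ over $\tau$ is at most $g(Y)/h$. By Lemma 3.1 we can therefore fix $\tau$ so that

$$\mathbb E[\delta(T)+\delta(Z)]\le k/100. \tag{4}$$

Let $\beta=|B\setminus(T\triangle Z)|$. Lemma 3.1 and (3) also give

$$\mathbb E\,\beta=\sum_{e\in B}p_e\le10\varepsilon/W\le k/100. \tag{5}$$

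For each $i$ with $P_i\ne P_{i-1}$, obtain $G_i$ from $(V,P_i)$ by contracting the edges of $P_{i-1}$. Let $G'$ be the disjoint union of the graphs $G_i$. Its edge set is $E$, and its rank function is

$$\rho(X)=\sum_i\big(\rho_G((X\cap P_i)\cup P_{i-1})-\rho_G(P_{i-1})\big).$$

In particular, $\rho(E)=n-1$. By induction on $i$, a base of $G'$ spans every $P_i$ in $G$, so it is a spanning tree of $G$. Conversely, every $Y\in\Gamma$ satisfies

$$\rho(Y)\ge\sum_i\big(|Y\cap P_i|-\rho_G(P_{i-1})\big)=n-1-\delta(Y). \tag{6}$$

Since $\delta(Y^*)=0$, the tree $Y^*$ is a base of $G'$. Extend $Y^*\setminus B$ to a base $R$ of $G'-B$. Let $H$ be the subgraph of $G'$ with edge set $E_0=B\cup R$.

(a) As $Y^*\subseteq E_0$, we have $\rho(E_0)=n-1$, while $|E_0|\le n-1+4k$. A base $Y$ of $H$ is thus a base of $G'$ with $|Y\setminus Y^*|\le4k$. It has as many edges as $Y^*$ in each $G_i$, and the costs $\tilde c_e$ within one $G_i$ differ by less than $h$. Also, $g(Y^*)\le\mathbb E\,g(T)\le10\varepsilon$. Therefore $g(Y)\le10\varepsilon+4kh=4010\varepsilon$.

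(b) Since $R$ spans $E\setminus B$ in $G'$, we have $\kappa(X)=n-1-\rho(E\setminus X)$ for $X\subseteq B$. The complement of $B\setminus T$ contains $T$. The complement of $B\cap T$ contains all but at most $\beta$ edges of $Z$. By (6),

$$\kappa(B\setminus T)\le\delta(T),\qquad\kappa(B\cap T)\le\delta(Z)+\beta.$$

Now apply (4) and (5).

(c) By (6), $\rho(A)\ge\rho(T)-|T\setminus A|\ge|A\cap T|-\delta(T)$, and likewise with $Z$ in place of $T$. Moreover, $|A\cap T|+|A\cap Z|\ge k-\beta$. Adding the two bounds and taking expectations gives $2\rho(A)\ge k-k/50$. □

The next lemma is where we need a graph rather than an arbitrary matroid. It finds one suitable exchange, even after a number of edges have been used up.

**Lemma 3.4.** *If $D\subseteq E_0$ and $|D|\le k/100$, then $H-D$ has a bond of at most 33 edges that contains a separated pair.*

**Proof.** Discard the loops and then the isolated nodes of $H-D$. Let $\hat H$ be the disjoint union of the blocks of what remains, so that a cut node has one copy in each of its blocks. These operations change neither ranks nor bonds. In $\hat H$ the *star* of any node, meaning the set of edges incident to it, is a bond.

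At least $\rho(A\setminus D)\ge0.48k$ nodes of $\hat H$ are incident to an edge of $A$. In a block with $n'$ nodes and $m'\ge2$ edges, all degrees are at least 2, and $\sum_v(\deg v-2)=2(m'-n')$ is less than twice the nullity of the block. The nullities of the blocks sum to at most $4k$. Hence at most $8k/32=k/4$ nodes have degree 34 or more. This leaves a set $U$ of at least $0.23k$ nodes that have degree at most 33 and are incident to an edge of $A$.

Suppose that no star of a node in $U$ contains a separated pair. Take $v\in U$, an edge $e\in A$ of its star, and any other edge $f$ of its star. Then $b_f\ge b_e-W/64\ge W$, so $f\in B$. If exactly one of $e,f$ lies in $T$, then $a_ea_f\le0$, and (1) gives $|a_e-a_f|\ge|a_e|\ge W$. This event therefore has probability less than $1/64$. There are at most 32 choices of $f$. So, with probability at least $\frac12$, the star of $v$ lies within $B\cap T$ or within $B\setminus T$.

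Let $N(X)$ count the nodes of $\hat H$ whose stars lie within $X$. We have shown that

$$\mathbb E[N(B\cap T)+N(B\setminus T)]\ge0.115k. \tag{7}$$

On the other hand, deleting $X$ isolates these $N(X)$ nodes. If deleting edges isolates $i$ nodes of a connected graph with at least two nodes, then the rank falls by at least $i/2$. Applying this to each block gives

$$N(X)\le2\big(\rho(E_0\setminus D)-\rho(E_0\setminus(D\cup X))\big)\le2\big(\kappa(X)+|D|\big).$$

By Lemma 3.3(b), the left side of (7) is then at most $2k/50+4k/100=0.08k$. This is a contradiction. □

Repeated use of the lemma produces the cube.

**Proposition 3.1.** *There is a cube of dimension $q$, with $k/3300\le q\le n-1$, whose pairs are separated and whose members $Y$ satisfy $g(Y)\le4010\varepsilon$.*

**Proof.** Starting from $H$, delete bonds $Q_1,Q_2,\dots$ supplied by Lemma 3.4 until more than $k/100$ edges have been deleted. This takes $q\ge k/3300$ steps. Let $\{e_i,f_i\}$ be a separated pair in $Q_i$, and let $F$ be a base of the final graph.

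If $Q$ is a bond of a graph, then a base of the graph without $Q$, together with any one edge of $Q$, is a base of the whole graph. Apply this to $Q_q,\dots,Q_1$ in turn. It shows that $F$ together with one edge of each pair is a base of $H$. By Lemma 3.3(a), this base is a spanning tree of $G$ with the required value of $g$. In particular, $q\le n-1$. □

### 3.3. The number of scenarios

We use the following elementary lower bound on the tail of a sum with random signs.

**Lemma 3.5.** *Let $z\in\mathbb R^q$ and $0\le\theta\le1$, and let $\xi$ be uniform on $\{-1,1\}^q$. Then*

$$\Pr\Big(\sum_i\xi_iz_i\ge\theta\sum_i|z_i|\Big)\ge\frac{e^{-\theta^2q-8}}{q(q+1)}.$$

**Proof.** By symmetry we may assume that $z\ge0$. Put $u=\lceil(1+\theta)q/2\rceil$ and $\sigma=2u/q-1$, so that $\theta\le\sigma\le\min\{1,\theta+2/q\}$.

If $\xi$ has exactly $u$ positive entries, then the average of $\sum_i\xi_iz_i$ over the $q$ cyclic shifts of $\xi$ is $\sigma\sum_iz_i$. So at least a fraction $1/q$ of these vectors satisfy the required inequality. The standard entropy bound for binomial coefficients gives

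$$2^{-q}\binom qu\ge\frac{e^{-qI}}{q+1},\qquad I=\frac{1+\sigma}2\ln(1+\sigma)+\frac{1-\sigma}2\ln(1-\sigma),$$

where $0\ln0=0$. From $\ln(1+y)\le y$ we get $qI\le q\sigma^2\le q\theta^2+8$. □

We can now carry out one step of the greedy covering.

**Proposition 3.2.** *Let $0<\varepsilon\le10^{-3}$, and let $\mathcal T$ be a nonempty family of spanning trees with robust deviations in $[1,4]$. Then some spanning tree covers a fraction of $\mathcal T$ that is at least*

$$\lambda=\varepsilon n^{-2}e^{-L^2\varepsilon^2n-10}.$$

**Proof.** Both $\varepsilon/4$ and $2^{-j-1}$ are at least $\lambda$. We may therefore suppose that Assumption 3.1 and (ii) of Lemma 3.2 hold.

Take the cube of Proposition 3.1. For $\xi\in\{-1,1\}^q$, let $Y(\xi)$ be the member that uses $e_i$ when $\xi_i=1$ and $f_i$ otherwise. By (2),

$$\ell(T,Y(\xi))=z_0+\sum_{i=1}^q\xi_iz_i,\qquad z_i=\tfrac12(\tilde c_{f_i}-\tilde c_{e_i})+a_{f_i}-a_{e_i}\quad(i\ge1),$$

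where $z_0$ is the average of $\ell(T,Y)$ over the members of the cube. The variables $z_0,\dots,z_q$ depend only on $T$. The bound on $g$ and the separation of the pairs give

$$\mathbb E\,z_0\ge\bar d/2+5\varepsilon-4010\varepsilon,\qquad\mathbb E|z_i|\ge\tfrac12\mathbb E|z_i-\mathbb E z_i|\ge W/128\quad(i\ge1).$$

Put $\theta=10^6\varepsilon/(qW)$. From $q\ge k/3300$ and (3),

$$\theta\le\frac{10^6\cdot3300\cdot400}{L}<1,\qquad\theta^2q\le10^{12}\cdot3300\cdot400^2\,\varepsilon^2n\le L^2\varepsilon^2n.$$

Consider the random variable

$$\Phi=z_0+\theta\sum_{i=1}^q|z_i|-(\tfrac12+\varepsilon)d_T.$$

Since $\theta qW/128\ge4010\varepsilon$ and $\bar d\le4$, we have $\mathbb E\,\Phi\ge\varepsilon$. Since $\theta\le1$, we also have $\Phi\le\max_\xi\ell(T,Y(\xi))\le d_T\le4$. Hence $\Phi\ge0$ for a fraction at least $\varepsilon/4$ of $\mathcal T$.

By Lemma 3.5, each such tree is covered by a uniformly random member of the cube with probability at least $n^{-2}e^{-L^2\varepsilon^2n-8}$. The expected fraction of $\mathcal T$ that is covered is therefore at least $\lambda$, and some member achieves this. □

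The main theorem follows by repeating this step.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $0<\varepsilon\le\frac12$, every instance on a connected simple graph with $n\ge3$ nodes has a $\frac2{1+2\varepsilon}$-representative set of at most*

$$C\varepsilon^{-1}n^3(\ln n)\,e^{C\varepsilon^2n}$$

*scenarios. They can be taken of the form $\hat s_Y$ with $Y$ a weak tree.*

**Proof.** By Section 2.1, it suffices to cover $\Gamma$ with this number of trees. For $\varepsilon>10^{-3}$, Theorem 2.2 does so once $C\ge2\cdot10^6$. Assume from now on that $\varepsilon\le10^{-3}$.

Let $T^*$ be a tree of minimum robust deviation $d^*$. By Lemma 2.1(c), $\ell(T,T^*)\ge d_T-d^*$, so $T^*$ covers every tree with $d_T\ge4d^*$. If $d^*=0$ we are done. Otherwise scale the costs so that $d^*=1$. All trees not covered by $T^*$ then have robust deviations in $[1,4]$.

Apply Proposition 3.2 repeatedly to the family of trees that are still uncovered. After $\lceil\lambda^{-1}n\ln n\rceil$ rounds, at most $n^{n-2}e^{-n\ln n}<1$ trees remain. The number of trees used is at most

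$$2+\varepsilon^{-1}n^3(\ln n)\,e^{L^2\varepsilon^2n+10},$$

so $C=L^2$ suffices. □

Together with Theorem 2.3, this determines the order of the improvement over the factor 2.

**Corollary 3.1.** *There are absolute constants $\gamma>0$ and $n_0$ such that, for $n\ge n_0$ and $n^5\le K\le4^{n-1}$,*

$$2-6\sqrt{\frac{\ln K}n}\le\alpha(n,K)\le2-\gamma\sqrt{\frac{\ln K}n}.$$

**Proof.** The lower bound is in Theorem 2.3. For the upper bound take $\varepsilon=\sqrt{(\ln K)/(5Cn)}$, which is at most $\frac12$. Then $e^{C\varepsilon^2n}=K^{1/5}$. Since $\varepsilon^{-1}\le\sqrt{5Cn}$, we have $C\varepsilon^{-1}n^3\ln n\le n^4\le K^{4/5}$ for large $n$. Theorem 3.1 now gives $\alpha(n,K)\le2/(1+2\varepsilon)\le2-2\varepsilon$. □

We end this section by explaining why the proof makes use of the graph. Let $\mathcal C\subseteq\{0,1\}^N$ be a code in which the distance between distinct words always differs from $N/2$ by less than $\varepsilon N$. Consider the 0–1 problem whose feasible solutions are the words of $\mathcal C$ and their complements, with all cost intervals equal to $[-1,1]$.

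In this problem $\ell$ is the Hamming distance, and every robust deviation equals $N$. A solution has deviation at least $(\frac12+\varepsilon)N$ in a scenario only if its complement is the unique optimum there. So a $\frac{2}{1+2\varepsilon}$-representative set needs at least $|\mathcal C|$ scenarios. An analogue of Theorem 3.1 for all 0–1 problems would thus bound such codes by $e^{O(\varepsilon^2N)}$, up to a polynomial factor. The classical upper bound has an additional factor $\ln(1/\varepsilon)$ in the exponent; see [2].

## 4. Conclusion

We have measured how closely the scenario model can imitate the interval model for spanning trees. Two scenarios, computable in polynomial time, give every robust deviation within a factor of 2, and $4^{n-1}$ scenarios give them all exactly. For large $n$ and $n^5\le K\le4^{n-1}$, the best guarantee with $K$ scenarios is $2-\Theta(\sqrt{(\ln K)/n})$.

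The constants in the upper bound are very large, and its proof does not give an efficient way to select the scenarios. For $2\le K<n^5$ we have shown only that $\alpha(n,K)$ lies between $2-6\sqrt{(\ln K)/n}$ and 2. It also remains open whether Theorem 3.1 extends to the bases of arbitrary matroids.
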